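# Source Resolvability and Intrinsic Randomness with Respect to Arbitrary $f$-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-length source resolvability and intrinsic randomness when the error is measured by an $f$-divergence. Nomura and Yagi expressed the optimum rates of general sources through smooth Rényi entropies when $f$ grows at most linearly. For resolvability they also restricted the source and the growth of $f$ near zero. We remove all three restrictions. For every non-affine convex $f$, every general source on a countable alphabet and every tolerance below the maximum of the divergence, we obtain general formulas for the first- and second-order optimum rates in both problems. They cover both directions of every $f$-divergence.

For non-uniform memoryless sources on a finite alphabet and a positive tolerance, we then characterize the logarithms of both optimum sizes up to a bounded term, again for every $f$. When $f$ grows at most linearly, the third-order term of resolvability depends on the shape of $f$ and ranges from $-\frac12\log n$ to $0$. Under the KL divergence, intrinsic randomness has a second term of order $\sqrt{n\log n}$. For nonlattice sources and a class of $f$ that includes the reverse KL divergence and the Hellinger distance, we also find the constant terms.

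## I. Introduction

This paper concerns two fixed-length random number generation problems for a general source $\mathbf X=\{X^n\}_{n=1}^\infty$. In the *resolvability* problem, $X^n$ is simulated from a uniform random number, whose size should be small. Han and Verdú [1] and Steinberg and Verdú [2] found the optimum rate under the variational distance, and Uyematsu [3] expressed it through the smooth max entropy.

In the *intrinsic randomness* problem, a nearly uniform random number is extracted from $X^n$, and its size should be large. The optimum rate is due to Vembu and Verdú [4] (see also [5]), its second-order refinement to Hayashi [6], and its expression through the smooth min entropy to Uyematsu and Kunimatsu [7].

Nomura [8] treated both problems for a subclass of $f$-divergences. Nomura and Yagi [9, Theorems 5.1 and 5.2] enlarged the subclass and proved, in the notation of Section II,

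$$S_r^{(f)}(D|\mathbf X)=\lim_{\nu\downarrow0}\limsup_{n\to\infty}\frac1nH_0(1-p(D+\nu)|X^n),\tag{1}$$

$$S_\iota^{(f)}(\Delta|\mathbf X)=\lim_{\nu\downarrow0}\liminf_{n\to\infty}\frac1nH_\infty(1-p(\Delta+\nu)|X^n),\tag{2}$$

together with second-order versions. Both formulas require $c_f:=\lim_{u\to\infty}f(u)/u<\infty$, which excludes the KL and $\chi^2$ divergences. For (1), they also assume that the spectral inf-entropy rate of $\mathbf X$ is finite and that $f(e^{-nb})e^{-na}\to0$ for all $a,b>0$ (their condition C3). They ask whether these last two assumptions are needed, and what happens when the arguments of the divergence are exchanged.

Several related works treat memoryless sources or particular measures. Yu and Tan [10] found first-order rates under Rényi divergences, and Kumagai and Hayashi [11] found second-order rates under the fidelity. Berta, Cheng and Tomamichel [12] recently gave one-shot bounds and a second-order expansion, with remainder $o(\sqrt n)$, for extraction with side information. They assume $c_f<\infty$ and $f(0)<\infty$. For the variational distance, Regula and Cheng [13] gave one-shot bounds, and Hayashi [14] gave upper and lower expansions that differ by $\frac12\log n+O(1)$. For a fixed size of the uniform random number, algorithms and error bounds appear in [15], [16], [17].

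We answer both questions of [9], and then go beyond the second order.

1. Formula (1) and its second-order version hold whenever $c_f<\infty$. When $c_f=\infty$, the resolvability rate is given by a different quantity and does not depend on $D$ (Theorem 3.3).
2. A single formula gives the intrinsic randomness rate for every $f$. It reduces to (2) when $c_f<\infty$ (Theorem 4.3).
3. For non-uniform memoryless sources on a finite alphabet and a positive tolerance, both optimum log-sizes are characterized up to $O(1)$ for every $f$ (Theorems 3.3, 6.1 and 6.2). For nonlattice sources and $c_f<\infty$, they are determined up to $o(1)$ under regularity conditions on $f$ (Theorem 6.3).

Section II fixes notation. Sections III and IV treat the two problems for general sources, and Section V applies the results to specific measures. Section VI treats memoryless sources. Section VII compares the optimum sizes with smooth Rényi entropies, and Section VIII concludes.

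## II. Preliminaries

### A. $f$-divergences

Logarithms are natural. Throughout, $f:(0,\infty)\to\mathbb R$ is convex and not affine, with $f(1)=0$. The $f$-divergence is

$$D_f(Y\|\overline Y)=\sum_yP_{\overline Y}(y)\,f\!\left(\frac{P_Y(y)}{P_{\overline Y}(y)}\right),$$

where $f(0)=\lim_{t\downarrow0}f(t)$, $0f(0/0)=0$ and $0f(a/0)=ac_f$ for $a>0$. Both $f(0)$ and $c_f$ may be infinite. Exchanging the two arguments amounts to replacing $f(t)$ by $tf(1/t)$. A result for every $f$ therefore covers both directions.

Adding a multiple of $t-1$ to $f$ does not change $D_f$. We use the nonnegative version

$$g(t)=f(t)-f'(1-)(t-1),\qquad g_-(t)=g(\min\{t,1\}),\qquad g_+(t)=g(\max\{t,1\}).$$

The functions $g_\pm$ are convex, $g_-$ is nonincreasing, $g_+$ is nondecreasing, and $g=g_-+g_+$. The maximum of the divergence is $D_{\max}=g(0)+c_g\in(0,\infty]$. All tolerances $D,\Delta$ lie in $[0,D_{\max})$.

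When $c_f<\infty$, we also use the offset function of [9],

$$f_0(t)=f(t)+c_f(1-t)=g(t)+c_g(1-t).$$

It is convex with $c_{f_0}=0$, hence nonincreasing, and $f_0(0)=D_{\max}$. Put $p(D)=\min\{t:f_0(t)\le D\}$, which is written $f_0^{-1}(D)$ in [9]. This function is strictly decreasing, $f_0(p(D))=D$, and $0<p(D)<1$ for $D>0$.

### B. Smooth Rényi entropies

Let $X$ have distribution $P$ on a countable set. For real $m>0$ put

$$a(m)=\sum_x\min\{P(x),1/m\}=1-\sum_x(P(x)-1/m)^+.$$

For $0<\delta<1$ we use the expressions of [3] and [7]:

$$H_0(\delta|X)=\min\{\log|A|:P(A)\ge1-\delta\},\qquad H_\infty(\delta|X)=\log\max\{m:a(m)\ge1-\delta\}.$$

In [7] and [9], $m$ is also capped by the alphabet size. The cap changes $H_\infty$ by at most $-\log(1-\delta)$ and affects no rate below.

### C. Optimum sizes and rates

Let $U_M$ be uniform on $\{1,\dots,M\}$. For a given $M$ we write

$$t_x=MP(x),\qquad T=MP(X).$$

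**Definition 2.1.** $M_r(D|X)$ is the least $M$ for which some mapping $\phi$ satisfies $D_f(X\|\phi(U_M))\le D$, and is $\infty$ if there is none. $M_\iota(\Delta|X)$ is the largest $M$ for which some mapping $\varphi$ satisfies $D_f(\varphi(X)\|U_M)\le\Delta$. Theorem 4.2 shows that $M_\iota$ is finite.

A general source is any sequence of random variables $X^n$ on countable sets. To treat all orders together, fix real numbers $r_n$ and positive numbers $\omega_n\to\infty$, and put $[u]_n=(u-r_n)/\omega_n$. The choice $(r_n,\omega_n)=(0,n)$ gives first-order rates, and $(nR,\sqrt n)$ gives second-order rates.

**Definition 2.2.** $S_r^{(f)}(D|\mathbf X)$ is the infimum of all $L$ for which there are mappings $\phi_n$ with

$$\limsup_nD_f(X^n\|\phi_n(U_{M_n}))\le D,\qquad\limsup_n[\log M_n]_n\le L.$$

$S_\iota^{(f)}(\Delta|\mathbf X)$ is the supremum of all $L$ for which there are mappings $\varphi_n$ with

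$$\limsup_nD_f(\varphi_n(X^n)\|U_{M_n})\le\Delta,\qquad\liminf_n[\log M_n]_n\ge L.$$

The usual diagonal argument [5] relates the two definitions.

**Lemma 2.1.** We have

$$S_r^{(f)}(D|\mathbf X)=\lim_{\nu\downarrow0}\limsup_n[\log M_r(D+\nu|X^n)]_n,$$

$$S_\iota^{(f)}(\Delta|\mathbf X)=\lim_{\nu\downarrow0}\liminf_n[\log M_\iota(\Delta+\nu|X^n)]_n.$$

*Proof.* An admissible sequence has $M_n\ge M_r(D+\nu|X^n)$ for every $\nu>0$ and all large $n$. Conversely, let $L$ exceed the right side of the first identity. Choose $n_1<n_2<\cdots$ such that $[\log M_r(D+1/j|X^n)]_n\le L$ for $n\ge n_j$. For $n_j\le n<n_{j+1}$, use an optimum mapping for the tolerance $D+1/j$. This achieves $L$. The second identity follows in the same way with the inequalities on sizes reversed. ∎

## III. Source Resolvability Problem

The output distribution of $\phi$ is determined by the counts $k_x=|\phi^{-1}(x)|$, which are arbitrary nonnegative integers with sum $M$. If $c_f<\infty$, then

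$$D_f(X\|\phi(U_M))=\frac1M\sum_{x:k_x\ge1}k_xf_0(t_x/k_x).\tag{3}$$

For $c_f=\infty$ we need another quantity.

**Definition 3.1.** Let $N$ be the size of the support of $P$, and put

$$W(m)=\sum_{x:P(x)>0}\bigl(1+g_-(mP(x))\bigr).$$

If $N<\infty$, then $W$ is continuous, nonincreasing and at least $N$. We let $\Lambda_f(X)\ge N$ be the unique solution of $W(m)=m$. If $N=\infty$, we set $\Lambda_f(X)=\infty$.

**Theorem 3.1 (Direct part).**

(i) Let $c_f<\infty$. For every $M$ and every finite set $A$ with $P(A)>0$, some $\phi$ satisfies

$$D_f(X\|\phi(U_M))\le f_0\!\left(\frac{P(A)}{1+|A|/M}\right).$$

(ii) Let $c_f=\infty$ and $C_f=\max\{1,\,2g(2)+2g(1/2)\}$. For every $M\ge2\Lambda_f(X)$, some $\phi$ satisfies $D_f(X\|\phi(U_M))\le C_f\Lambda_f(X)/M$.

*Proof.* (i) The integers $\lfloor(M+|A|)P(x)/P(A)\rfloor$, $x\in A$, have sum at least $M$. Choose counts on $A$ that do not exceed them and have sum $M$. Whenever $k_x\ge1$, we have $t_x/k_x\ge P(A)/(1+|A|/M)$. Now use (3) and the monotonicity of $f_0$.

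(ii) Since $\sum_x\lceil(M-N)P(x)\rceil\le M\le\sum_x\lceil t_x\rceil$, we can choose counts with sum $M$ such that

$$1\le\lceil(M-N)P(x)\rceil\le k_x\le\lceil t_x\rceil$$

on the support. As $M\ge2N$, we have $t_x/k_x\le1+2N/M\le2$. Convexity then gives $g_+(t_x/k_x)\le2g(2)N/M$.

If $t_x\le1$, then $k_x=1$ and $k_xg_-(t_x/k_x)=g_-(t_x)$. If $t_x>1$, then $t_x/k_x>1/2$, and convexity gives

$$k_xg_-(t_x/k_x)\le2g(1/2)(k_x-t_x)^+\le2g(1/2).$$

Summing these bounds yields $D_f\le C_fW(M)/M\le C_f\Lambda_f(X)/M$. ∎

The construction in [9] puts the whole rounding remainder on one point, and its extra assumptions serve to control that point. In part (i), the remainder is absorbed by enlarging every quota by the same factor.

**Theorem 3.2 (Converse part).** Suppose that $D_f(X\|\phi(U_M))\le D$, where $D>0$.

(i) If $c_f<\infty$, then $\log M\ge H_0(1-p(D)|X)$. Moreover, if $\alpha\in\mathbb R$, $\sigma\ge0$ and $\theta>0$ satisfy $f_0(\theta)\ge\alpha$ and $f_0(t)\ge\alpha-\sigma t$ for all $t$, then

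$$D\ge\alpha-\sigma\Pr\{T>\theta\}.\tag{4}$$

(ii) If $c_f=\infty$, then $M\ge\Lambda_f(X)/(1+D)$.

*Proof.* (i) The first claim is [9, Theorem 3.2]: the range $A$ of $\phi$ has at most $M$ points, and Jensen's inequality in (3) gives $D\ge f_0(P(A))$.

For (4), let $k_x\ge1$. If $t_x\le\theta$, then $k_xf_0(t_x/k_x)\ge\alpha k_x$. Otherwise $k_xf_0(t_x/k_x)\ge\alpha k_x-\sigma t_x$. Sum over $x$.

(ii) The divergence is finite, so $k_x\ge1$ on the support and $N\le M$. On the support, $k_xg(t_x/k_x)\ge g_-(t_x)$. Hence $W(M)\le N+MD\le(1+D)M$. If $M\le\Lambda_f(X)$, then $\Lambda_f(X)\le W(M)$, which proves the claim. Otherwise the claim is immediate. ∎

**Theorem 3.3 (General formula).** Let $\mathbf X$ be any general source and $0\le D<D_{\max}$. Then

$$S_r^{(f)}(D|\mathbf X)=\begin{cases}\displaystyle\lim_{\nu\downarrow0}\limsup_n\,[H_0(1-p(D+\nu)|X^n)]_n,&c_f<\infty,\\[2mm]\displaystyle\limsup_n\,[\log\Lambda_f(X^n)]_n,&c_f=\infty.\end{cases}$$

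If $c_f=\infty$ and $D>0$, then every $X$ satisfies

$$\frac{\Lambda_f(X)}{1+D}\le M_r(D|X)\le\bigl\lceil\max\{2,C_f/D\}\,\Lambda_f(X)\bigr\rceil.\tag{5}$$

*Proof.* Parts (ii) of Theorems 3.1 and 3.2 give (5).

Let $c_f<\infty$ and $0<D_1<D_2<D_{\max}$. Apply Theorem 3.1(i) to a smallest set $A$ with $P(A)\ge p(D_1)$, taking $M=|A|\lceil1/(p(D_1)-p(D_2))\rceil$. The argument of $f_0$ is then at least $p(D_2)$. Together with Theorem 3.2(i), this gives

$$H_0(1-p(D_2)|X)\le\log M_r(D_2|X)\le H_0(1-p(D_1)|X)+\log\left\lceil\frac1{p(D_1)-p(D_2)}\right\rceil.$$

Take $D_1=D+\nu/2$ and $D_2=D+\nu$. The constants here and in (5) do not depend on $X$, so Lemma 2.1 yields both formulas. ∎

## IV. Intrinsic Randomness Problem

We call $\varphi^{-1}(i)$ the $i$th *bin* and $q_i=\sum_{x\in\varphi^{-1}(i)}t_x$ its *load*. The loads have average $1$, and

$$D_f(\varphi(X)\|U_M)=\frac1M\sum_{i=1}^Mg(q_i).$$

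When $c_f=\infty$, the error depends on the sizes of the large probabilities as well as on their total mass. The following quantity accounts for both.

**Definition 4.1.** Let $h(t)=g_+(t)/t$, which is continuous and increases from $0$ to $c_g$. Put

$$\Gamma_+(m)=\mathbb E[h(mP(X))]=\frac1m\sum_xg_+(mP(x)),\qquad\Gamma(m)=\Gamma_+(m)+g(a(m)).$$

The function $\Gamma$ is finite, continuous and nondecreasing. It vanishes for $m\le1/\max_xP(x)$ and tends to $D_{\max}$ as $m\to\infty$. Define

$$m_f(\Delta|X)=\max\{m:\Gamma(m)\le\Delta\}.$$

**Lemma 4.1.** There is $a_0\in(0,1]$, depending only on $f$ and $\Delta$, such that $\Gamma(m)\le\Delta$ implies $a(m)\ge a_0$.

*Proof.* Write $a=a(m)$. For $\tau\ge1$ we have $\Pr\{mP(X)\le\tau\}\le\tau a$. Taking $\tau=a^{-1/2}$ gives

$$\Gamma(m)\ge h(a^{-1/2})(1-\sqrt a)+g(a).$$

The right side tends to $D_{\max}>\Delta$ as $a\downarrow0$. ∎

We use Graham's scheduling rule [18]. List the support in order of nonincreasing probability, and put each point in turn into a bin of least current load. We call the result the *greedy mapping*. Points of probability zero are ignored. Let $\ell=\min_iq_i\le1$ be the least final load. Let $e_i$ be the value $t_x$ of the last point put into bin $i$, with $e_i=0$ if there is no last point.

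**Lemma 4.2.** The greedy mapping has the following properties.

(i) $q_i\le\ell+e_i$ for all $i$.

(ii) $\ell\ge a(KM)-1/K$ for all $K>0$.

(iii) Let $\varepsilon>0$ satisfy $\mathbb E[\min\{1,1/T\};T>\varepsilon]<\ell/2$. Then every bin with $q_i>\ell+\varepsilon$ contains exactly one point, and

$$a(M/\ell)-\varepsilon\le\ell\le a(M/\ell).$$

*Proof.* (i) Just before a bin receives a point, its load is the current minimum, which is at most $\ell$. This proves the claim for a bin with a last point. For a bin that receives infinitely many points, pass to the limit. For an empty bin there is nothing to prove.

(ii) By (i), the sum of $\min\{t_x,1/K\}$ over any bin is at most $\ell+1/K$. The sum over all points is $Ma(KM)$.

(iii) Suppose that $q_i>\ell+\varepsilon$ and that bin $i$ contains more than one point. By (i), $e_i>\varepsilon$. Just before its last point arrived, the bin had load $q_i-e_i\ge e_i$, so this load was at least $q_i/2\ge\ell/2$. At that time every bin had load at least $\ell/2$, made up of points with $t_x>\varepsilon$. Since $\ell/2\le1$, it follows that $\sum_{t_x>\varepsilon}\min\{t_x,1\}\ge M\ell/2$. This contradicts the hypothesis.

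Consequently every bin satisfies

$$\sum_{x\in\varphi^{-1}(i)}(t_x-\ell)^+\le q_i-\ell\le\varepsilon+\sum_{x\in\varphi^{-1}(i)}(t_x-\ell)^+.$$

Average over $i$ and use $\frac1M\sum_x(t_x-\ell)^+=1-a(M/\ell)$. ∎

**Theorem 4.1 (Direct part).** Let $K_0=2/a_0$. There is a constant $C$, depending only on $f$ and $\Delta$, such that for $K\ge K_0$ and $M\le m_f(\Delta|X)/K$ the greedy mapping satisfies

$$D_f(\varphi(X)\|U_M)\le\Delta+C/K.$$

*Proof.* We first show that for $K\ge2$ and $t\ge0$,

$$(K-1)\,g(1+t)\le g_+(Kt)+g(2).\tag{6}$$

If $t\le1/(K-1)$, this follows from $g(1+t)\le tg(2)$. Otherwise $Kt>1+t$, and with $\sigma=g(1+t)/t$ convexity gives

$$g(Kt)\ge\sigma(Kt-1)=Kg(1+t)-\sigma.$$

Here $\sigma\le g(2)$ if $t\le1$, and $\sigma\le g(1+t)$ if $t\ge1$. This proves (6).

By Lemma 4.2(i), $q_i\le1+e_i$. The nonzero $e_i$ belong to distinct points, and $\Gamma(KM)\le\Delta$. Hence (6) gives

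$$\frac1M\sum_ig_+(q_i)\le\frac{K\Gamma_+(KM)+g(2)}{K-1}\le\Gamma_+(KM)+\frac{\Delta+g(2)}{K-1}.$$

Lemmas 4.1 and 4.2(ii) give $q_i\ge a(KM)-1/K\ge a_0/2$. If $C'$ is a Lipschitz constant of $g$ on $[a_0/2,1]$, then $g_-(q_i)\le g(a(KM))+C'/K$. Adding the two estimates proves the theorem. ∎

**Theorem 4.2 (Converse part).** Every mapping $\varphi$ satisfies $D_f(\varphi(X)\|U_M)\ge\Gamma(M)$.

*Proof.* Since $h$ is nondecreasing,

$$g_+(q_i)=q_ih(q_i)\ge\sum_{x\in\varphi^{-1}(i)}t_xh(t_x).$$

Thus $\frac1M\sum_ig_+(q_i)\ge\Gamma_+(M)$. Next,

$$\frac1M\sum_i\min\{q_i,1\}\le\frac1M\sum_x\min\{t_x,1\}=a(M)\le1.$$

Jensen's inequality and the monotonicity of $g$ on $[0,1]$ now give $\frac1M\sum_ig_-(q_i)\ge g(a(M))$. ∎

**Theorem 4.3 (General formula).** For every $f$, every general source and $0\le\Delta<D_{\max}$,

$$S_\iota^{(f)}(\Delta|\mathbf X)=\lim_{\nu\downarrow0}\liminf_n\,[\log m_f(\Delta+\nu|X^n)]_n.$$

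If $c_f<\infty$, then $\log m_f(\Delta+\nu|X^n)$ may be replaced by $H_\infty(1-p(\Delta+\nu)|X^n)$.

*Proof.* Let $0<\Delta_1<\Delta_2<D_{\max}$. Apply Theorem 4.1 at $\Delta_1$, with $K=\max\{K_0,C/(\Delta_2-\Delta_1)\}$ and $M=\lfloor m_f(\Delta_1|X)/K\rfloor$. If this integer is zero, use $M=1$, which has no error. With Theorem 4.2 we obtain

$$\frac{m_f(\Delta_1|X)}{2K}\le M_\iota(\Delta_2|X)\le m_f(\Delta_2|X).\tag{7}$$

Since $K$ does not depend on $X$, Lemma 2.1 gives the formula.

Now let $c_f<\infty$ and $K>1$. For $t\ge1$, convexity gives $g(t)\le c_g(t-1)$ and $g(Kt)\ge\frac{g(K)}{K-1}K(t-1)$. Therefore

$$\Gamma(m)\le f_0(a(m))\le\Gamma(Km)+c_g-\frac{g(K)}{K-1}.$$

Choose $K$ so large that $c_g-g(K)/(K-1)\le\Delta_2-\Delta_1$. Then

$$H_\infty(1-p(\Delta_1)|X)\le\log m_f(\Delta_1|X)\le H_\infty(1-p(\Delta_2)|X)+\log K,$$

which proves the last assertion. ∎

## V. Particularization to Several Distance Measures

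The function $f(t)=1/t-1$, which gives the reverse $\chi^2$ divergence, violates C3. Theorem 3.3 shows that (1) nevertheless holds, with $p(D)=1/(1+D)$. We now turn to measures with $c_f=\infty$.

### A. KL divergence

Put $Z=-\log P(X)$. For $\Delta>0$, let $\xi(\Delta|X)$ be the unique solution $u$ of $\mathbb E(u-Z)^+=\Delta$.

**Corollary 5.1.** For $f(t)=t\log t$ and every general source,

$$S_r^{(f)}(D|\mathbf X)=\limsup_n\,[\log|\operatorname{supp}P_{X^n}|]_n,\qquad S_\iota^{(f)}(\Delta|\mathbf X)=\lim_{\nu\downarrow0}\liminf_n\,[\xi(\Delta+\nu|X^n)]_n.$$

*Proof.* Here $g(t)=t\log t-t+1$, so $0\le g_-\le1$ and $N\le\Lambda_f(X)\le2N$. A direct calculation gives

$$\Gamma(m)=\mathbb E(\log m-Z)^++a(m)\log a(m)\le\mathbb E(\log m-Z)^+.$$

Also $h(t)\ge(\log t-1)^+$, so $\Gamma(m)\ge\mathbb E(\log m-1-Z)^+$. Hence for $\Delta>0$,

$$\xi(\Delta|X)\le\log m_f(\Delta|X)\le\xi(\Delta|X)+1.\tag{8}$$

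Apply Theorems 3.3 and 4.3. ∎

### B. Power divergences

Let $H_\alpha(X)=\frac1{1-\alpha}\log\sum_{P(x)>0}P(x)^\alpha$ be the unsmoothed Rényi entropy. We write $\asymp$ for equality up to positive constant factors. Rényi entropies of positive and negative orders appear in the first-order rates of memoryless sources in [10]. The next result holds for every distribution.

**Corollary 5.2.** Fix $D,\Delta>0$. The following error terms are uniform in $X$.

(i) If $f(t)\asymp t^\alpha$ as $t\to\infty$, with $\alpha>1$, then $\log M_\iota(\Delta|X)=H_\alpha(X)+O(1)$.

(ii) If $c_f=\infty$ and $f(t)\asymp t^{-\beta}$ as $t\downarrow0$, with $\beta>0$, then $\log M_r(D|X)=H_{-\beta}(X)+O(1)$. Both sides are infinite if $N=\infty$.

*Proof.* (i) Put $y=(me^{-H_\alpha(X)})^{\alpha-1}=\mathbb E(mP(X))^{\alpha-1}$. There are constants $c,C>0$ with $ct^{\alpha-1}-C\le h(t)\le Ct^{\alpha-1}$. Hence $cy-C\le\Gamma_+(m)\le Cy$. Moreover, $1-a(m)\le\Pr\{mP(X)>1\}\le y$. Thus $\log m_f=H_\alpha(X)+O(1)$ at each positive tolerance, and (7) applies.

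(ii) Put $E=e^{H_{-\beta}(X)}$, so that $E\ge N$. Then $W(m)\asymp N+m^{-\beta}E^{1+\beta}$. Hence $\Lambda_f(X)\asymp E$, and (5) applies. ∎

## VI. Higher-Order Expansions for Memoryless Sources

The slack $\nu$ in the general formulas hides the terms beyond the second order. We now keep the tolerance fixed and positive.

In this section, $X^n$ is i.i.d. on a finite alphabet, and its one-letter distribution is positive and not uniform. Let $H$, $V>0$ and $\mu$ be the mean, variance and third central moment of the one-letter self-information. Let $P$ be the distribution of $X^n$, let $Z=-\log P(X^n)$, and let $F_n(u)=\Pr\{Z\le u\}$. With $\Phi$ the standard normal distribution function and $0<\epsilon<1$, put

$$u_n(\epsilon)=nH+\sqrt{nV}\,\Phi^{-1}(\epsilon),\qquad b_\epsilon=\Phi'(\Phi^{-1}(\epsilon))/\sqrt V.$$

The Berry–Esseen theorem [19, Section XVI.5] states that $\sup_x|F_n(nH+x\sqrt{nV})-\Phi(x)|=O(n^{-1/2})$. We use two consequences.

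First, there is a constant $C$ such that, for each fixed $y$ and all large $n$,

$$\bigl|F_n(u_n(\epsilon)+y)-\epsilon-b_\epsilon y/\sqrt n\bigr|\le C/\sqrt n.\tag{9}$$

In particular, $F_n(u)\ge\epsilon-O(n^{-1/2})$ implies $u\ge u_n(\epsilon)-O(1)$, and likewise for upper bounds.

Second, $Z$ falls in any interval of unit length with probability $O(n^{-1/2})$. Summing over such intervals gives, uniformly in $m>0$,

$$|\{x:P(x)\ge1/m\}|=O(m/\sqrt n),\qquad a(m)=1-F_n(\log m)+O(n^{-1/2}).\tag{10}$$

In the same way, uniformly in $M$,

$$\mathbb E[\min\{1,1/T\};T>1/n]=O(n^{-1/2}\log n).\tag{11}$$

When $c_f<\infty$, we associate with the tolerance $D$ the quantities

$$p=p(D),\qquad s=-f_0'(p-)>0,\qquad B(t)=f_0(t)-D+s(t-p).$$

The function $B$ is convex and nonnegative, with $B(p)=0$ and $B(t)/t\to s$ as $t\to\infty$. For intrinsic randomness we use the same notation with $\Delta$ in place of $D$.

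### A. Source resolvability

For $c_f=\infty$, the bounds (5) already determine $\log M_r$ up to $O(1)$. The next theorem covers the remaining case.

**Theorem 6.1.** Let $c_f<\infty$ and $0<D<D_{\max}$.

(a) If $f$ is not affine on $(0,p]$, then $\log M_r(D|X^n)=u_n(p)+O(1)$.

(b) If $f$ is affine on $(0,p]$, let $\eta_n>0$ solve $B(p+\eta_n)=n^{-1/2}$. Then

$$\log M_r(D|X^n)=u_n(p)-\tfrac12\log n-\log\eta_n+O(1).$$

*Proof.* If $\phi$ has range $A$, then (3) can be rewritten as

$$D_f(X^n\|\phi(U_M))=D-s(P(A)-p)+\frac1M\sum_{x\in A}k_xB(t_x/k_x).\tag{12}$$

In case (b), $B$ vanishes on $[0,p]$ and is nondecreasing. Thus $\eta_n$ is unique and $\eta_n\le\eta_1$.

*(Direct part.)* Put $\kappa=D/(1-p)$. Convexity and $f_0(1)=0$ give $f_0(p+\delta)\le D-\kappa\delta$ for $0\le\delta\le1-p$. By (9), we can fix $y$ so that $A=\{x:-\log P(x)\le u_n(p)+y\}$ satisfies

$$P(A)=p+\delta_n,\qquad\max\{1,1/\kappa\}\,n^{-1/2}\le\delta_n=O(n^{-1/2}).$$

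By (10), $\log|A|\le u_n(p)-\frac12\log n+O(1)$.

In case (a), take $M=\lceil\sqrt n\,|A|\rceil$. Then $P(A)/(1+|A|/M)\ge p$, and Theorem 3.1(i) gives an error of at most $D$.

In case (b), take $M=\lceil|A|\max\{2,4/\eta_n\}\rceil$ and put

$$v=\frac{P(A)}{1-|A|/M}\le p+\delta_n+\frac{\eta_n}2.$$

Since $\sum_{x\in A}\lceil t_x/v\rceil\le M$, there are counts on $A$ with sum $M$ and $k_x\ge t_x/v$. By (12) and convexity, for large $n$,

$$\begin{aligned}D_f&\le D-s\delta_n+\tfrac12B(p+2\delta_n)+\tfrac12B(p+\eta_n)\\&=\tfrac12\bigl(D+f_0(p+2\delta_n)\bigr)+\tfrac12n^{-1/2}\\&\le D-\kappa\delta_n+\tfrac12n^{-1/2}\le D.\end{aligned}$$

In both cases $\log M$ satisfies the claimed upper bound.

*(Converse part.)* Let a mapping of size $M$ have error at most $D$.

In case (a), $f_0(0)>D+sp$, so there is a fixed $\theta>0$ with $f_0(\theta)\ge D+sp$. Apply (4) with $\alpha=D+sp$ and $\sigma=s$. This gives $F_n(\log(M/\theta))\ge p$, and (9) proves the lower bound.

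In case (b), put $\lambda=1/(\sqrt n\,\eta_n)$. Convexity gives $B(t)\ge\lambda(t-p-\eta_n)$ for all $t$. Hence $f_0(t)\ge\alpha-\sigma t$, where

$$\alpha=D+sp-\lambda(p+\eta_n),\qquad\sigma=s-\lambda=\frac{D-f_0(p+\eta_n)}{\eta_n}\ge\frac{D-f_0(p+\eta_1)}{\eta_1}>0.$$

For $\theta=\lambda p/s$ we have $f_0(\theta)\ge D+sp-\lambda p\ge\alpha$. Now (4) reads

$$\sigma\,(p-\Pr\{T>\theta\})\le n^{-1/2}.$$

By (9), $\log M\ge u_n(p)+\log\theta-O(1)$, which is the claimed lower bound. ∎

### B. Intrinsic randomness

To treat every $f$, we need a lower bound on the relative growth of $F_n$ throughout its left tail. The proof uses Stein's exchangeable pairs [20].

**Lemma 6.1.** Let $b$ be the difference between the largest and smallest one-letter self-information. For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$,

$$F_n(u+b)\ge(1+c/\sqrt n)F_n(u)\quad\text{whenever }F_n(u)\le1-\delta.$$

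*Proof.* Obtain $Z'$ from $Z$ by resampling one uniformly chosen letter. The pair $(Z,Z')$ is exchangeable, $|Z'-Z|\le b$, and $\mathbb E[Z'-Z|X^n]=(nH-Z)/n$. Exchangeability gives $\mathbb E[Z'-Z;Z\le u,Z'\le u]=0$. Hence

$$\frac1n\mathbb E[nH-Z;Z\le u]=\mathbb E[Z'-Z;Z\le u<Z']\le b\,\bigl(F_n(u+b)-F_n(u)\bigr).$$

We may assume $F_n(u)>0$. Put $z=\Phi^{-1}(1-\delta/2)$. For large $n$, the hypothesis implies $u\le nH+z\sqrt{nV}$. The conditional mean $\mathbb E[nH-Z\,|\,Z\le u]$ is nonincreasing in $u$. At $u=nH+z\sqrt{nV}$, it is asymptotic to $\sqrt{nV}\,\Phi'(z)/\Phi(z)$, by the central limit theorem and uniform integrability. This proves the lemma. ∎

**Theorem 6.2.** For every $f$ and $0<\Delta<D_{\max}$,

$$\log M_\iota(\Delta|X^n)=\log m_f(\Delta|X^n)+O(1).\tag{13}$$

Suppose in addition that $c_f<\infty$, and put $J=\int_1^\infty|f_0(t)|t^{-2}\,dt$. Then $\log M_\iota(\Delta|X^n)-u_n(1-p)$ is bounded if $J<\infty$, and tends to $+\infty$ if $J=\infty$.

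*Proof.* The upper bound in (13) is Theorem 4.2. For the lower bound, put $m=m_f(\Delta|X^n)$, which tends to infinity, and $m'=me^{-b}$. Lemma 4.1 and (10) give $F_n(\log m')\le1-a_0/2$ for large $n$. We have

$$\Gamma_+(m)=\int_1^\infty F_n\!\left(\log\frac mt\right)dh(t),\qquad1-a(m)=\int_1^\infty F_n\!\left(\log\frac mt\right)\frac{dt}{t^2},$$

and the same identities hold at $m'$. By Lemma 6.1, both quantities grow by a factor of at least $1+c/\sqrt n$ from $m'$ to $m$. So does $g(a(\cdot))$, because $y\mapsto g(1-y)$ is convex, nondecreasing and zero at $0$. Therefore

$$\Gamma(m')\le\frac{\Delta}{1+c/\sqrt n}.\tag{14}$$

Use the greedy mapping with $M=\lfloor m'/K_0\rfloor$. Lemma 4.2(ii) gives $\ell\ge a_0/2=1/K_0$, so $M/\ell\le m'$. By (11), Lemma 4.2(iii) applies with $\varepsilon=1/n$. Thus $\ell\ge a(m')-1/n$, and each bin either contains one point or has load at most $1+1/n$. It follows that

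$$D_f(\varphi(X^n)\|U_M)\le\Gamma_+(M)+g(1+1/n)+g(\ell)\le\Gamma(m')+O(1/n).$$

By (14), this is below $\Delta$ for large $n$. This proves (13).

Now let $c_f<\infty$. For any $m>0$, with $Y=mP(X^n)$,

$$\Gamma(m)=f_0(a(m))-E_n(m),\qquad E_n(m):=\mathbb E\bigl[|f_0(Y)|/Y;\ Y\ge1\bigr].$$

Since $|f_0|$ is nondecreasing on $[1,\infty)$, for each $d>0$ the series $\sum_{j\ge0}|f_0(e^{jd})|e^{-jd}$ converges exactly when $J<\infty$.

If $J<\infty$, summing over unit intervals gives $E_n(m)=O(n^{-1/2})$ uniformly in $m$. The equation $\Gamma(m)=\Delta$ then forces $a(m)=p+O(n^{-1/2})$. By (9) and (10), $\log m=u_n(1-p)+O(1)$.

If $J=\infty$, fix $y$ and let $\log m=u_n(1-p)+y$. Then $f_0(a(m))=\Delta+O(n^{-1/2})$. By (9), there is $d>0$ such that $\Pr\{jd\le\log Y<(j+1)d\}\ge n^{-1/2}$ for each fixed $j$ and all large $n$. Hence $\sqrt nE_n(m)\to\infty$, and $\Gamma(m)<\Delta$ eventually. Since $y$ is arbitrary, the last assertion follows. ∎

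### C. Constant terms

The source is *nonlattice* if its one-letter self-information is not confined to an arithmetic progression. For $\psi:(0,\infty)\to[0,1]$, put

$$I(\psi)=\int_0^\infty\bigl(\mathbf 1\{t\ge1\}-\psi(t)\bigr)\frac{dt}t,\qquad w_n(\epsilon)=u_n(\epsilon)+\frac\mu{6V}\bigl(\Phi^{-1}(\epsilon)^2-1\bigr).$$

**Lemma 6.2.** Let the source be nonlattice. Let $\psi$ be continuous, with

$$\sum_{j\in\mathbb Z}\ \sup_{e^j\le t<e^{j+1}}|\psi(t)-\mathbf 1\{t\ge1\}|<\infty.$$

If $\log M=w_n(\epsilon)+y_n$ with $y_n$ bounded, then

$$\mathbb E\psi(T)=\epsilon+\frac{b_\epsilon}{\sqrt n}\bigl(y_n-I(\psi)+o(1)\bigr).$$

*Proof.* The nonlattice Edgeworth expansion [19, Section XVI.4] states that, uniformly in $x$,

$$F_n(nH+x\sqrt{nV})=\Phi(x)+\frac{\mu(1-x^2)}{6V^{3/2}\sqrt n}\Phi'(x)+o(n^{-1/2}).$$

Thus $F_n(w_n(\epsilon)+y)=\epsilon+b_\epsilon y/\sqrt n+o(n^{-1/2})$, uniformly for bounded $y$. This evaluates $\Pr\{T\ge1\}$. It also shows that $\log T$ falls in a fixed interval of length $d$ with probability $(b_\epsilon d+o(1))/\sqrt n$.

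On a bounded range of $\log t$, approximate $\psi(t)-\mathbf 1\{t\ge1\}$ uniformly by step functions. The remaining range contributes at most $O(n^{-1/2})$ times a tail of the series in the hypothesis. Letting the range grow proves the lemma. ∎

Define

$$\psi_r(t)=\max\left\{0,\ \sup_{k\in\{1,2,\dots\}}\left(1-\frac{kB(t/k)}{st}\right)\right\},\qquad\psi_\iota(t)=\frac{B(\max\{t,p\})}{st}.$$

**Theorem 6.3.** Let the source be nonlattice, let $c_f<\infty$, let the tolerance lie in $(0,D_{\max})$, and let $f$ be differentiable at $p$.

(i) If $f$ is not affine on $(0,p]$, then

$$\log M_r(D|X^n)=w_n(p)+I(\psi_r)+o(1).$$

(ii) If $J<\infty$, then

$$\log M_\iota(\Delta|X^n)=w_n(1-p)+I(\psi_\iota)+o(1),\qquad I(\psi_\iota)=1+\log p+\frac1s\int_p^\infty\frac{\Delta-f_0(t)}{t^2}\,dt.$$

*Proof.* (i) Choose $t_1\in(0,p)$ with $B(t_1)>0$, and put $t_0=\min\{t_1,B(t_1)/s\}$. If $k>t/t_0$, then $kB(t/k)\ge kB(t_1)>st$. Only $k\le t/t_0$ can therefore contribute to $\psi_r(t)$. Hence $\psi_r$ is continuous and vanishes below $t_0$. The choice $k=\lceil t/p\rceil$ gives $1-\psi_r(t)=O(1/t)$ as $t\to\infty$. So Lemma 6.2 applies to $\psi_r$.

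By (12), every mapping satisfies

$$D_f\ge D+s\bigl(p-\mathbb E\psi_r(T)\bigr).\tag{15}$$

By Theorem 6.1, $\log M_r-w_n(p)$ is bounded. Lemma 6.2 and (15) show that it is at least $I(\psi_r)-o(1)$.

For the direct part, fix $y>I(\psi_r)$ and $R\ge2$, and let $M=\lceil e^{w_n(p)+y}\rceil$. If $t_x\le R$, let $k_x$ attain the maximum defining $\psi_r(t_x)$ when that value is positive, and let $k_x=0$ otherwise. These counts have sum at most

$$(M/t_0)\Pr\{t_0\le T\le R\}=O(M/\sqrt n).$$

Let $M'$ be the remaining count and let $A_R=\{x:t_x>R\}$. Then $v:=MP(A_R)/M'=p+O(n^{-1/2})$. On $A_R$, round the numbers $t_x/v$ up or down so that their sum stays $M'$. For large $n$, the resulting counts satisfy $k_x\ge2$ and $|t_x/k_x-v|\le v/k_x$. The function $B$ is Lipschitz on $[p/4,2]$, and $B'(p)=0$. By (10),

$$\frac1M\sum_{x\in A_R}k_xB(t_x/k_x)\le B(v)+\frac{C|A_R|}M\le o(n^{-1/2})+\frac{C'}{R\sqrt n},$$

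where $C'$ does not depend on $R$. By (12), this bounds the excess of $D_f$ over the right side of (15). Hence

$$D_f\le D-\frac{s\,b_p\,(y-I(\psi_r))-C'/R-o(1)}{\sqrt n}.$$

For a sufficiently large fixed $R$, this is below $D$ for all large $n$.

(ii) For $t\ge p$ we have $1-\psi_\iota(t)=(\Delta+sp-f_0(t))/(st)$. This gives the expression for $I(\psi_\iota)$. Together with $J<\infty$, it also verifies the hypothesis of Lemma 6.2.

The function $B(\max\{t,p\})$ is convex and vanishes at zero, so it is superadditive. Every mapping therefore satisfies

$$D_f=\Delta-s(1-p)+\frac1M\sum_iB(q_i)\ge\Delta+s\bigl(\mathbb E\psi_\iota(T)-(1-p)\bigr).\tag{16}$$

Let $\log M=w_n(1-p)+y_n$ with $y_n$ bounded, and use the greedy mapping. Since $a(KM)\to p$ for each fixed $K$, Lemma 4.2(ii) gives $\ell\ge p/2$ eventually. Lemma 4.2(iii) with $\varepsilon=1/n$, together with (9)–(11), then gives $\ell=p+O(n^{-1/2})$.

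As $B'(p)=0$, every bin with $q_i\le\max\{p,\ell+1/n\}$ has $B(q_i)=o(n^{-1/2})$, uniformly in $i$. Every other bin consists of one point $x$, and $B(q_i)=st_x\psi_\iota(t_x)$. So the greedy mapping attains (16) up to $o(n^{-1/2})$. The least error at size $M$ is thus

$$\Delta+\frac{s\,b_{1-p}}{\sqrt n}\bigl(y_n-I(\psi_\iota)+o(1)\bigr).$$

By Theorem 6.2, the optimum size has bounded $y_n$. The claim follows. ∎

### D. Particularization to several distance measures

The table lists four cases. The third column follows from Theorem 6.1. The fourth is the constant in Theorem 6.3(ii) for nonlattice sources.

| Measure and $f(t)$ | $p(D)$ | $\log M_r-u_n(p)$ | $I(\psi_\iota)$ |
|---|---|---|---|
| Half variational, $(1-t)^+$ | $1-D$ | $-\frac12\log n+O(1)$ | $1$ |
| Reverse KL, $-\log t$ | $e^{-D}$ | $O(1)$ | $2-\Delta$ |
| Hellinger, $1-\sqrt t$ | $(1-D)^2$ | $O(1)$ | $3+2\log(1-\Delta)$ |
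| Reverse $\chi^2$, $1/t-1$ | $1/(1+D)$ | $O(1)$ | $\frac32-\log(1+\Delta)$ |

The first row shows that Hayashi's upper bound [14, Proposition 2 and Theorem 1] is attained up to $o(1)$ for nonlattice sources without side information.

For the KL divergence the second term has a different order. Put $\Psi(z)=\int_z^\infty\Phi(-w)\,dw$.

**Corollary 6.1.** Let $f(t)=t\log t$ and $\Delta>0$. Let $z_n$ solve $\sqrt{nV}\,\Psi(z_n)=\Delta$. Then

$$\log M_\iota(\Delta|X^n)=nH-\sqrt{nV}\,z_n+\frac\mu{6V}z_n^2+O(1),$$

where $z_n^2=\log n-2\log\log n+O(1)$. In particular, the second term is asymptotic to $-\sqrt{Vn\log n}$.

*Proof.* The estimate for $z_n$ follows from $\Psi(z)\sim\Phi'(z)/z^2$. By (8) and (13), it remains to evaluate $\xi(\Delta|X^n)$.

Put $\gamma=\mu/(6V^{3/2})$. Cramér's theorem for bounded i.i.d. summands [21, Chapter VIII] gives, uniformly for $1\le x\le\log n$,

$$F_n(nH-x\sqrt{nV})=\Phi(-x)\,e^{-\gamma x^3/\sqrt n}\bigl(1+O(x/\sqrt n)\bigr).$$

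Since $\Phi'(x)/\Phi(-x)=x+O(1/x)$, the right side equals $\Phi\bigl(-x-\gamma x^2/\sqrt n+O(n^{-1/2})\bigr)$.

For $u=nH-x\sqrt{nV}$ with $1\le x\le\frac12\log n$, write

$$\mathbb E(u-Z)^+=\sqrt{nV}\int_x^\infty F_n(nH-y\sqrt{nV})\,dy.$$

The range $y>\log n$ contributes $O(1/n)$ by Hoeffding's inequality, as does the corresponding Gaussian tail. In the remaining range, substitute $w=y+\gamma y^2/\sqrt n$, whose Jacobian is $1+O(w/\sqrt n)$. For $w\ge1/2$ we have $\int_w^\infty v\Phi(-v)\,dv=O(w\Psi(w))$ and $-\Psi'(w)/\Psi(w)\asymp w$. Therefore

$$\mathbb E(u-Z)^+=\sqrt{nV}\,\Psi\bigl(x+\gamma x^2/\sqrt n+O(n^{-1/2})\bigr)+O(1/n).$$

By monotonicity, the solution of $\mathbb E(u-Z)^+=\Delta$ has $x=z_n-\gamma z_n^2/\sqrt n+O(n^{-1/2})$. This is the stated expansion. ∎

## VII. Discussion

Theorems 3.3 and 4.3 show that the duality between the smooth max and min entropies observed in [9] holds, at first and second order, under the single condition $c_f<\infty$. Section VI shows how far it extends for the memoryless sources considered there, at a fixed positive tolerance. For these sources,

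$$H_0(1-p|X^n)=u_n(p)-\tfrac12\log n+O(1),\qquad H_\infty(1-p|X^n)=u_n(1-p)+O(1).$$

The first expansion goes back to Strassen (see [14, Section V]), and the second follows from (9) and (10).

By Theorem 6.1, $\log M_r-H_0(1-p|X^n)$ is bounded exactly when $f$ is affine on $(0,p']$ for some $p'>p$, as it is for the variational distance. For strictly convex $f$, the difference is $\frac12\log n+O(1)$. Every intermediate coefficient also occurs. If $f$ is affine on $(0,p]$ and $B(p+\eta)\asymp\eta^r$ as $\eta\downarrow0$, with $r\ge1$, then the third-order term of $\log M_r$ is $-\frac{r-1}{2r}\log n$.

By Theorem 6.2, $\log M_\iota-H_\infty(1-p|X^n)$ is bounded exactly when $J<\infty$. This holds for all four measures in the table, and fails, for example, when $f_0(t)\sim-t/\log t$. Beyond the second order, the two problems therefore depend on different features of $f$. Resolvability depends on its shape up to and near $p$, and intrinsic randomness depends on its behavior at infinity.

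## VIII. Concluding Remarks

We have obtained general formulas for fixed-length resolvability and intrinsic randomness for every $f$-divergence and every general source on a countable alphabet. The growth condition at zero and the source condition in [9] are unnecessary. The divergences with exchanged arguments are covered by applying the same theorems to $tf(1/t)$.

For non-uniform memoryless sources on a finite alphabet and a positive tolerance, both optimum log-sizes are characterized up to a bounded term. We have identified that term only under the hypotheses of Theorem 6.3. The remaining constant terms, and extraction with side information when $c_f=\infty$, are not treated here.
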